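# Efficient Inference of Latent Dynamics from Growing Lineage Trees beyond the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heritable growth states of cells must often be inferred from the division times on a lineage tree. Two features of such data obstruct the usual statistical theory. Fast-growing clades are overrepresented, and beyond the Kesten–Stigum threshold of heritability, averages over the tree converge slowly and have non-Gaussian limits. We show that the likelihood has no such threshold. For a population in balanced exponential growth, with positive densities and a smooth fully observed model, the likelihood of a single tree is locally asymptotically mixed normal. No mixing rate is assumed. The state space is general, and state-dependent death, correlated sisters and feedback from the division time are allowed. We then prove that, given survival, the maximum likelihood estimator is asymptotically normal and efficient. This needs a compact parameter set, moment and lifetime bounds, identifiability, nonsingular information, and an ergodicity condition whose constants are arbitrary. We verify all of these conditions for finite-state gamma models with distinct decay rates and a positive invertible switching matrix.

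## 1. Introduction

Genetically identical cells differ in how fast they divide and how easily they die, and these differences can last for many generations. Bacterial persistence is the standard example [2]. Time-lapse microscopy records the division times and kinship of such cells [3], but not the states behind them. Nakashima, Sughiyama and Kobayashi [1] modeled these states as the hidden types of an age-dependent branching process and proposed the Lineage EM algorithm (LEM) to fit them. They left open the treatment of state-dependent death and of feedback from the division time to the next state. A more basic question also remains. How accurately can one tree determine the latent dynamics, and which estimator attains that accuracy?

Two difficulties stand in the way. The first is survivorship bias. In a tree observed up to a fixed time, the shape of the tree depends on the hidden states, and a positive fraction of the lifetimes is censored [1, 4].

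The second is that a growing tree does not average out its early history. Suppose that there are two states and that each daughter switches with probability $\epsilon\le 1/2$. If $2(1-2\epsilon)^2>1$, the fraction of cells in a given state converges more slowly than $N^{-1/2}$, where $N$ is the population size, and its fluctuation is decided by the first generations. This is the Kesten–Stigum phenomenon [5, 6]. It occurs for $\epsilon<0.146$, so a state that lasts seven generations on average is already beyond the threshold.

For a single lineage, asymptotic normality of the maximum likelihood estimator (MLE) is classical [7, 8]. For trees, the closest result is due to Weibel [9]. He considered complete binary trees with a transition density between $\sigma^->0$ and $\sigma^+<\infty$. He proved consistency, and proved asymptotic normality when $1-\sigma^-/\sigma^+<1/2$. In the example this requires $\epsilon>1/3$. He asked what happens otherwise, and whether another normalization or a non-Gaussian limit might appear.

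In this work, we first derive an identity for the information lost by hiding the states (Section 3). It yields the Gaussian expansion of the likelihood without any rate of forgetting. We then prove asymptotic normality and efficiency of the MLE (Section 4), and apply the result to the models of [1] and [9] (Section 5). All proofs are in the Supplementary Information (SI).

Several tools are borrowed. Le Cam and Yang [10] and Bickel and Ritov [11] studied partially observed likelihoods as conditional expectations of complete ones. We localize the MLE by the method of Ibragimov and Has'minskii [12], with block tests in the spirit of [13, 14]. Our law of large numbers is a form of stable population theory [15]. The new steps are the information identity and its use at every scale of the tree.

## 2. Statistical modeling of state-switching, division and death

### 2.1 Lives of the cells

A cell is born with a latent state $x$ in a standard Borel space $\Omega$. Its *life* is
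$$\omega=(\tau,y,x_1,x_2).$$
Here $\tau$ is its lifetime and $y$ is an optional readout in a standard Borel space. The birth states of its daughters are $x_1,x_2\in\Omega\cup\{\partial\}$, where $\partial$ marks an absent daughter. Given $x$, the life is drawn independently from a density $k_\theta(\omega|x)$, $\theta\in\mathbb R^d$. The density need not factorize, so death, washout, correlated sisters and feedback from $\tau$ are all included.

The reference measure is a product of three $\sigma$-finite measures, for $\tau$, for $y$, and for the pair $(x_1,x_2)$. We treat two clocks together.

* In *real time*, the measure for $\tau$ is Lebesgue measure on $(0,\infty)$.
* In *generation time*, $\tau\equiv1$ and all times are integers. The physical division time is then part of $y$.

Throughout, we assume that $k_\theta>0$, that $\theta\mapsto k_\theta(\cdot|x)$ is continuous in $L^1$ for each $x$, and that almost surely only finitely many cells are born in bounded time.

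The *condition* of a living cell is $z=(x,a)$, where $a$ is its age. Its remaining life has a positive density $k_\theta(\cdot|z)$. We write $P_\theta^z$ for the law of the tree founded by this cell. A distribution in the superscript means a random founder, and a distribution on $\Omega$ means a newborn founder. We omit the subscript at the true parameter $\theta_0$. Let $\mathcal A_t$ be the set of cells alive at time $t$, let $z_v$ be their conditions, and let $N_t=|\mathcal A_t|$.

### 2.2 Observation and likelihood

The *visible part* of a life consists of $\tau$, $y$, and which daughters are present. The data $\mathcal O_t$ are the visible parts of all lives that have ended by time $t$, arranged on the tree. The *complete history* $\mathcal C_t$ consists of the founder's condition and the whole of these lives.

Fix any distribution $\nu$ on $\Omega$, and let $L_t(\theta)=dP^\nu_\theta/dP^\nu$ on $\mathcal O_t$. Up to a factor free of $\theta$, it is computed by belief propagation, as in [1, 19]. Each completed life contributes $k_\theta$, each living cell contributes $P^x_\theta(\tau>a)$, and the states are integrated out.

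## 3. Survivorship bias and the information in a lineage tree

### 3.1 Balanced growth

Let $M_tf(z)=E^z\sum_{v\in\mathcal A_t}f(z_v)$. We make two assumptions.

**(A1)** There are $\lambda>0$, a probability distribution $\gamma$ and a function $u>0$ such that
$$\gamma M_t=e^{\lambda t}\gamma,\qquad M_tu=e^{\lambda t}u,\qquad \gamma(u)=1 .$$

**(A2)** For each $s$, the law of $\mathcal C_s$ under $P_\theta^\gamma$ is differentiable in quadratic mean at $\theta_0$. Here $\gamma$ is held fixed.

In (A1), $\lambda$ is the growth rate and $\gamma$ is the composition of the growing population, with its survivorship bias. The assumption says that the retrospective process of [1] has a stationary distribution, namely $u\gamma$. Assumption (A2) is the usual smoothness condition, and it concerns only the fully observed model over a bounded time.

### 3.2 An identity for the lost information

Draw the founder from $\gamma$. Let $S^c_s$ be the score of $\mathcal C_s$, and let $S_s$ be the score of $(z,\mathcal O_s)$, where $z$ is the founder's condition. Let $C_s$ and $J_s$ be their covariance matrices.

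For $t=r+s$, consider the enriched record $\mathcal E_{r,s}=(\mathcal C_r,\mathcal O_t)$, which reveals all states up to time $r$. Let $S_{r,s}$ be its score.

**Proposition 1.** *Assume (A1) and (A2). There is a matrix $\mathcal I_0$ with $C_s=(e^{\lambda s}-1)\mathcal I_0$. Put $\mathcal I_s=e^{-\lambda s}(\mathcal I_0+J_s)$. Then*
$$\operatorname{Cov}(S_{r,s}-S_t)=e^{\lambda t}(\mathcal I_s-\mathcal I_t). \tag{1}$$
*In particular, $\mathcal I_s$ decreases to a limit $\mathcal I=\lim_s e^{-\lambda s}J_s$.*

*Moreover, let $\chi$ be a bounded nonzero function of $\mathcal O_s$ with $E^z\chi=0$ for all $z$. Then*
$$h^\top\mathcal Ih\ \ge\ e^{-\lambda s}\,\frac{\big(h\cdot\nabla_\theta E^\gamma_\theta\chi\,|_{\theta_0}\big)^2}{E^\gamma\chi^2}. \tag{2}$$

The matrix $\mathcal I$ is the Fisher information per living cell. Because a monotone bounded family converges, Eq. (1) shows that revealing the old states changes the normalized score very little when $s$ is large. Once those states are revealed, the rest of the tree splits into independent clades. This replaces the forgetting estimates of [7–9].

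### 3.3 Expansion of the likelihood

**Theorem 1.** *Assume (A1) and (A2). There are $\mathcal O_t$-measurable vectors $\Delta_t$ and a random variable $W\ge0$ such that the following hold under $P^\nu$, for every $\nu$.*

1. *$W_t:=e^{-\lambda t}N_t\to W$ in probability.*
2. *$\Delta_t\to\sqrt W\,\xi$ stably in law, where $\xi\sim\mathcal N(0,\mathcal I)$ is independent of the tree.*
3. *Whenever $h_t\to h$,*
$$\log L_t(\theta_0+e^{-\lambda t/2}h_t)=h\cdot\Delta_t-\tfrac12W_t\,h^\top\mathcal Ih+o_P(1). \tag{3}$$

Stable convergence means convergence in law jointly with every fixed function of the tree. Under these assumptions alone, $W$ may vanish and $\mathcal I$ may be singular.

## 4. Estimation of the latent dynamics from a lineage tree

Let $\Theta$ be compact with $\theta_0$ in its interior, and let $\hat\theta_t$ maximize $L_t$ over $\Theta$. The bounds in (B1) and (B2) are uniform over an open neighborhood of $\Theta$.

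**(B1)** The density $k_\theta(\omega|z)$ is continuously differentiable in $\theta$. For some $p>\max(d,2)$ and some function $V$,
$$E_\theta^z|\nabla_\theta\log k_\theta(\omega|z)|^p\le V(z).$$

**(B2)** One of the following holds.

* **(a)** We have $V(x,a)=C(1+a)^C$, the function $u$ is bounded, and $\sup_xE_\theta^xe^{-\zeta\tau}\le1/4$ for some $\zeta>0$. There are a distribution $\nu_*$ and a constant $\kappa<\infty$ with the following property. Given a mother's birth state and the visible part of her life, the state of each present daughter has a law between $\kappa^{-1}\nu_*$ and $\kappa\nu_*$.
* **(b)** Time is counted in generations and every cell has two daughters. The kernel $T_\theta$ from a mother to her first daughter satisfies $\|T_\theta^j(x,\cdot)-\varpi_\theta\|_{TV}\le V(x)\rho^j$ for some $\rho<1$. The invariant law $\varpi_\theta$ is continuous in $\theta$ in total variation. For founders drawn from $\nu$ or $\gamma$, every moment of $V$ at a cell is bounded uniformly over the cells.

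**(B3)** The matrix $\mathcal I$ is nonsingular. For each $\theta\in\Theta\setminus\{\theta_0\}$, the laws of the entire visible tree under $\theta$ and $\theta_0$ are mutually singular on the event of survival.

Survival means that the tree is infinite. The singularity in (B3) is necessary for any estimator to be consistent on survival at both parameters. There is no restriction on the size of $\kappa$, or on how close $\rho$ is to one.

**Theorem 2.** *Assume (A1) and (B1)–(B3). Assumption (A2) then holds automatically. Whatever the true distribution of the founder, conditionally on survival,*
$$e^{\lambda t/2}(\hat\theta_t-\theta_0)=(W_t\mathcal I)^{-1}\Delta_t+o_P(1). \tag{4}$$
*Consequently,*
$$\sqrt{N_t}\,(\hat\theta_t-\theta_0)\Rightarrow\mathcal N(0,\mathcal I^{-1}),\qquad 2\log L_t(\hat\theta_t)\Rightarrow\chi^2_d . \tag{5}$$

Eq. (4) is the standard criterion for efficiency in a locally asymptotically mixed normal model [16], applied here to the experiments conditioned on $N_t>0$. The second limit in Eq. (5) gives confidence regions that require no knowledge of $\lambda$, $\gamma$ or the mixing rate.

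## 5. Application to discrete and continuous state models

### 5.1 Discrete states with state-dependent death

Take the discrete model of [1] with $K$ states. A cell in state $x$ has a gamma division time $\pi_{\rm F}(\cdot|x)$ with shape $\alpha_x$ and rate $\beta_x$. Its daughters switch independently according to $\mathbb T_{\rm F}$. In addition, let the cell die or be washed out at a rate $\delta_x$. The unknown parameter consists of all $\alpha_x,\beta_x,\delta_x$ and the free entries of $\mathbb T_{\rm F}$.

**Corollary 3.** *Let $\Theta$ be a compact set on which all shapes, rates and switching probabilities are positive. Suppose that $\theta_0$ is an interior point and that $\Theta$ contains no other relabeling of it. At $\theta_0$, suppose that the population is supercritical, that $\mathbb T_{\rm F}$ is invertible, and that the numbers $\beta_x+\delta_x$ are distinct. Then Eqs. (3)–(5) hold in real time. The same is true with all $\delta_x$ fixed at zero.*

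The switching probabilities may be arbitrarily small, and the threshold of Section 1 plays no role.

### 5.2 Continuous states and complete binary trees

Consider the linear model of [1],
$$x'=Ax+w,\qquad y=Cx+v,$$
observed in generation time, where $y$ is the logarithm of the division time. Suppose that the parametrization is smooth, that $A$ is stable, that the Gaussian noises are nondegenerate, and that $\nu$ is Gaussian. Then (A1) holds with $\lambda=\log2$, $u=1$ and $\gamma$ the stationary law. Conditions (B1) and (B2b) hold with $V$ a multiple of $(1+|x|)^p$. Thus Theorem 1 applies, and Theorem 2 applies to any parametrization satisfying (B3).

In the setting of Weibel [9], (A1) holds in the same way, and (B2a) holds with $\kappa=\max(\sigma^+,1/\sigma^-)$. Under (B1) and (B3), Theorem 2 therefore answers his question about the MLE: the normalization is the usual one and the limit is Gaussian for every value of $\sigma^-/\sigma^+$. Our moment condition differs from his, and we do not address his statement on locally uniform convergence of the Hessian.

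## 6. Summary and Discussion

We have shown that survivorship bias and slow inheritance leave the usual likelihood theory intact for a growing lineage tree, under the conditions above. The bias even helps in the proof. Because the biased composition $\gamma$ reproduces itself, the normalized information $\mathcal I_s$ is exactly monotone in the duration of the experiment.

The results have limits. They hold at each fixed $\theta_0$ and give no rate for the Gaussian approximation. They concern the maximizer of the exact likelihood, and we make no claim about the fixed points of LEM or the convergence of EM iterations. They also require $\lambda>0$ and independent losses, so they do not cover a dynamics cytometer at constant occupancy. Whether the expansion persists under every history-dependent rule for removing cells is a natural next question.

## Supplementary Information

For a function $\chi$ of a founder's condition and its tree, $\chi^v$ denotes the same function of the clade of $v\in\mathcal A_r$, started at time $r$. Given $\mathcal C_r$, these clades are independent with laws $P^{z_v}$. By (A1),
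$$E^\gamma\sum_{v\in\mathcal A_r}\chi^v=e^{\lambda r}E^\gamma\chi. \tag{6}$$

### S1. Change of founder and the law of large numbers

Let $\mathcal R$ be generated by the founder's remaining life and all later lives. It contains every $\mathcal O_t$ but omits the founder's condition. The founder's remaining life has a positive density for every $z$, and given that life, the rest of the tree does not depend on $z$. We therefore have the following fact.

**(F)** *All founder distributions give equivalent laws on $\mathcal R$. Under $P^\gamma$, the joint law of $z$ and $\mathcal R$ is equivalent to the product of its marginals.*

Hence tightness, convergence in probability, almost sure convergence and stable convergence of $\mathcal R$-measurable variables do not depend on the founder.

**Lemma S1.** *There is $W\ge0$ such that, whenever $E^\gamma|\chi|<\infty$,*
$$e^{-\lambda r}\sum_{v\in\mathcal A_r}\chi^v\to W\,E^\gamma\chi\quad\text{in }P^\gamma\text{-probability}.$$

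*Proof.* Write $U_r(\chi)$ for the left side. By Eq. (6), $\|U_r(\chi)\|_1\le E^\gamma|\chi|$. The process $U_r(u)$ is a nonnegative martingale. It converges almost surely along every increasing sequence tending to infinity, and hence in probability to a single limit $W$.

Put $f(z)=E^z\chi$. For bounded $\chi$, conditional independence gives
$$E|U_r(\chi)-U_r(f)|^2\le e^{-\lambda r}E^\gamma\chi^2.$$
By truncation, $U_r(\chi)-U_r(f)\to0$ in $L^1$ for every integrable $\chi$. Applying this fact to the function $U_s(f)$ gives, for fixed $s$,
$$U_r(f)-U_{r-s}(e^{-\lambda s}M_sf)\to0\quad\text{in }L^1.$$

It remains to show that $e^{-\lambda s}M_sf\to\gamma(f)u$ in $L^1(\gamma)$. The operators $B_sg=e^{-\lambda s}M_s(ug)/u$ form a Markov semigroup with invariant law $u\gamma$. Let $\varphi$ be the law of the birth state of a present daughter, paired with an independent uniform age in $(0,1)$, or with age zero in generation time. Positivity of $k_\theta$ gives $\varphi\ll B_1(z,\cdot)$ for every $z$. So $B_1$ is irreducible and aperiodic.

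An irreducible aperiodic chain with an invariant probability converges to it in total variation from almost every starting point [18, Theorem 4]. Since the $B_s$ are contractions of $L^1(u\gamma)$, it follows that $B_s(f/u)\to\gamma(f)$ in $L^1(u\gamma)$. This is the required convergence. ∎

Taking $\chi=1$ and using (F) proves part 1 of Theorem 1.

### S2. Proof of Proposition 1

We work under $P^\gamma$. We use the following standard fact [10; 17, §25.5]. If a model is differentiable in quadratic mean, so is the law of any statistic, and its score is the conditional expectation of the original score.

Thus all the scores of Section 3.2 exist. Since the law of $z$ is free of $\theta$, we have $E[S_s^c|z]=E[S_s|z]=0$.

The likelihood ratio of $\mathcal E_{r,s}$ is that of $\mathcal C_r$ times those of the visible clades of the cells in $\mathcal A_r$, given their conditions. The ratio of $\mathcal C_{r+s}$ factorizes in the same way. A score is the derivative in probability of the likelihood ratio, and by Eq. (6) each of these finitely many factors is differentiable in probability. Therefore
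$$S_{r,s}=S_r^c+\sum_{v\in\mathcal A_r}S_s^v,\qquad S^c_{r+s}=S^c_r+\sum_{v\in\mathcal A_r}(S_s^{c})^v. \tag{7}$$

Given $\mathcal C_r$, the summands are independent and centered. So $C_{r+s}=C_r+e^{\lambda r}C_s$. Exchanging $r$ and $s$ shows that $C_s/(e^{\lambda s}-1)$ is a constant matrix $\mathcal I_0$. Likewise,
$$\operatorname{Cov}S_{r,s}=C_r+e^{\lambda r}J_s=e^{\lambda t}\mathcal I_s-\mathcal I_0,\qquad \operatorname{Cov}S_t=e^{\lambda t}\mathcal I_t-\mathcal I_0 .$$
Since $S_t=E[S_{r,s}\,|\,z,\mathcal O_t]$, subtraction gives Eq. (1). The positive semidefinite matrices $\mathcal I_s$ therefore decrease, and so they converge.

For Eq. (2), let $X=\sum_{v\in\mathcal A_r}\chi^v$. It is $\mathcal O_t$-measurable, and its terms are independent and centered given $\mathcal C_r$. Hence
$$E[XS_t]=E[XS_{r,s}]=e^{\lambda r}E^\gamma[\chi S_s],\qquad EX^2=e^{\lambda r}E^\gamma\chi^2 .$$
Also $E^\gamma[\chi S_s]=\nabla_\theta E_\theta^\gamma\chi|_{\theta_0}$. Apply the Cauchy–Schwarz inequality to $E[X\,h\cdot S_t]$, divide by $e^{\lambda t}$, and let $t\to\infty$. ∎

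### S3. Proof of Theorem 1

Steps 1–3 take place under $P^\gamma$. Put $r=t-s$ and
$$D_{t,s}=e^{-\lambda t/2}\sum_{v\in\mathcal A_r}S_s^v .$$
By Eqs. (1) and (7),
$$\sup_{t\ge s}E\big|e^{-\lambda t/2}S_t-D_{t,s}\big|^2\le2\operatorname{tr}(\mathcal I_s-\mathcal I)+2e^{-\lambda s}\operatorname{tr}\mathcal I_0\xrightarrow[s\to\infty]{}0. \tag{8}$$

**Step 1: the limit of the score.** Fix $s$. Given $\mathcal C_r$, the vector $D_{t,s}$ is a sum of independent centered terms. By Lemma S1, its conditional covariance tends in probability to $We^{-\lambda s}J_s$. The Lindeberg sum has expectation
$$e^{-\lambda s}E^\gamma\big[|S_s|^2;\,|S_s|>\varepsilon e^{\lambda t/2}\big]\to0 .$$
Thus, for every $b\in\mathbb R^d$,
$$E[e^{ib\cdot D_{t,s}}|\mathcal C_r]\to\exp(-\tfrac12We^{-\lambda s}b^\top J_sb)$$
in probability. The histories $\mathcal C_r$ increase to the whole tree, so the convergence in law is stable. Letting $s\to\infty$ and using Eq. (8) gives $e^{-\lambda t/2}S_t\to\sqrt W\xi$ stably.

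**Step 2: removing the founder's condition.** Write $S_t=S_t(z,\mathcal O_t)$. Define $\Delta_t$ as the coordinatewise lower median of $e^{-\lambda t/2}S_t(z',\mathcal O_t)$ over $z'\sim\gamma$. It is $\mathcal O_t$-measurable.

Take $s=\lfloor t/2\rfloor$. Let $R_t=D_{t,s}$ if the founder's life has ended by time $r$, and let $R_t=0$ otherwise. Then $R_t$ is $\mathcal R$-measurable. By Eq. (8),
$$e^{-\lambda t/2}S_t(z,\mathcal O_t)-R_t\to0$$
in probability. By (F), this remains true when $z$ is replaced by an independent $z'\sim\gamma$.

If a median differs from a number by more than $\varepsilon$, then at least half of the mass does too. Hence $\Delta_t-R_t\to0$ in probability, and so
$$\Delta_t-e^{-\lambda t/2}S_t\to0\quad\text{in probability}. \tag{9}$$
Together with Step 1 and (F), this proves part 2.

**Step 3: the enriched likelihood.** Put
$$\theta_t=\theta_0+e^{-\lambda t/2}h_t,\qquad Q_t=\exp(h\cdot\Delta_t-\tfrac12W_th^\top\mathcal Ih).$$
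Fix $s$ again. For $v\in\mathcal A_r$, let $(1+\eta_v)^2$, with $\eta_v>-1$, be the likelihood ratio of its visible clade at $\theta_t$, given $z_v$. It has conditional mean one, so
$$E[\eta_v|\mathcal C_r]=-\tfrac12E[\eta_v^2|\mathcal C_r]. \tag{10}$$
Differentiability in quadratic mean and Eq. (6) give
$$E\sum_v\big(\eta_v-\tfrac12e^{-\lambda t/2}h\cdot S_s^v\big)^2\to0 .$$
With Lemma S1 and the Lindeberg bound, this has three consequences in probability:

* $\max_v|\eta_v|\to0$;
* both $\sum_v\eta_v^2$ and $\sum_vE[\eta_v^2|\mathcal C_r]$ tend to $\frac14We^{-\lambda s}h^\top J_sh$;
* $\sum_v(\eta_v-E[\eta_v|\mathcal C_r])-\frac12h\cdot D_{t,s}\to0$.

Expanding the logarithm and using Eq. (10), we obtain
$$2\sum_v\log(1+\eta_v)=h\cdot D_{t,s}-\tfrac12We^{-\lambda s}h^\top J_sh+o_P(1).$$
By a diagonal argument, this still holds for integers $s=s(t)\le t/2$ that tend to infinity slowly enough. By Eqs. (8) and (9), the right side is then $\log Q_t+o_P(1)$.

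For this choice of $s$, the likelihood ratio of $\mathcal C_r$ tends to one. To see this, write the ratio of $\mathcal C_{\lceil r\rceil}$ as $\prod_{j,v}(1+\eta_{j,v})^2$. There is one factor for the complete history over unit time of each $v\in\mathcal A_j$, for $0\le j<\lceil r\rceil$. By (A2) and Eq. (6),
$$E\sum_{j,v}\eta_{j,v}^2\le Ce^{\lambda r}|\theta_t-\theta_0|^2\to0 .$$
This quantity bounds the variance of the martingale part of $\sum\eta_{j,v}$. As in Eq. (10), it also bounds the mean absolute value of the compensator. So the product tends to one in probability, and in $L^1$ because its mean is one. Conditioning on $\mathcal C_r$ proves the claim.

The likelihood ratio $\Lambda_t$ of $\mathcal E_{r,s(t)}$ therefore satisfies
$$\log\Lambda_t=\log Q_t+o_P(1). \tag{11}$$

**Step 4: hiding the states again.** The founder's life has ended by time $r$ with probability tending to one. On this event, $\Lambda_t$ is the likelihood ratio of that life, given $z$, times an $\mathcal R$-measurable factor. The second factor is the same for all founder distributions. The first tends to one in probability under any founder distribution, by $L^1$-continuity. So (F) shows that Eq. (11) also holds under $P^\nu$.

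Under $P^\nu$, the variable $\Lambda_t$ has mean one. It converges in law to
$$Q=\exp(\sqrt W\,h\cdot\xi-\tfrac12Wh^\top\mathcal Ih),$$
which also has mean one. Now $L_t(\theta_t)=E^\nu[\Lambda_t|\mathcal O_t]$, and $Q_t$ is $\mathcal O_t$-measurable. For every $A>0$ it follows that
$$\limsup_t E^\nu|L_t(\theta_t)-Q_t\wedge A|\le\limsup_t E^\nu|\Lambda_t-Q_t\wedge A|\le1-E(Q\wedge A).$$
Letting $A\to\infty$ gives $L_t(\theta_t)-Q_t\to0$ in probability. Since $\log Q_t$ is tight, Eq. (3) follows. ∎

### S4. Proof of Theorem 2

By (F), we may assume that the founder really has law $\nu$. We write $\theta=\theta_0+e^{-\lambda t/2}h$.

**Step 1: preliminary bounds.** The number of births in a bounded time has all moments bounded, uniformly in $\theta$ and $z$. This is trivial in case (b). In case (a), $P_\theta^x(\tau\le\varepsilon)\le1/3$ for a small fixed $\varepsilon$. The descendants born within time $\varepsilon$ of a newborn are then dominated by a subcritical Galton–Watson tree with bounded offspring, and we iterate over time. By Eq. (6) and (F), the number of births up to time $t$, divided by $e^{\lambda t}$, is tight.

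To check (A2), record $z$ and the entire lives of all cells alive at some time in $[0,s]$. The likelihood of this record is continuously differentiable. Listing the cells in order of birth makes its score a stopped martingale. We have $\gamma(a>b)\le e^{-\lambda b}$, since only the founder can be older than $b$ at time $b$. So (B1), (B2) and the Burkholder–Rosenthal inequality bound the $p$th moment of the score under $P_\theta^\gamma$, uniformly in $\theta$.

Since $p>2$, the Fisher information is continuous. A model with continuously differentiable root density and continuous information is differentiable in quadratic mean [17, Lemma 7.6]. As $\mathcal C_s$ is a function of this record, (A2) follows.

Next, $W>0$ almost surely on survival. In case (b), $W=1$. In case (a), the increments of $U_j(u)$ have variances $O(e^{-\lambda j})$, so $E^\gamma W=1$. By (F), $P^{\nu_*}(W>0)>0$.

Let $\mathcal G_g$ record the founder's state, all lives in generations before $g$, and the visible parts of the lives in generation $g$. If generation $g$ leaves a daughter, then
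$$P(W>0|\mathcal G_g)\ge\kappa^{-1}P^{\nu_*}(W>0).$$
Lévy's zero–one law proves the claim.

**Step 2: a test on one clade.** In case (b), set $\nu_*=\varpi_{\theta_0}$. Let $L_s^*$ be the likelihood ratio for the founder law $\nu_*$. Choose a continuity point $w>0$ of the law of $W$ with $c_0=P^{\nu_*}(W>w)>0$. Define
$$H_s(\theta)=E^{\nu_*}\big[\sqrt{L_s^*(\theta)};\,W_s>w\big].$$
We claim that for each $\varepsilon>0$ there is $C_\varepsilon$ such that every $\theta\in\Theta\setminus\{\theta_0\}$ has an integer $s=s(\theta)$ with
$$e^{\lambda s}\le C_\varepsilon|\theta-\theta_0|^{-2},\qquad P^{\nu_*}(W_s>w)\ge c_0/2,\qquad H_s(\theta)\le\varepsilon. \tag{12}$$

The variables $\sqrt{L_s^*}$ are bounded in $L^2$. Theorem 1 therefore gives, uniformly over bounded $b$,
$$H_s(\theta_0+e^{-\lambda s/2}b)\to E^{\nu_*}\big[e^{-Wb^\top\mathcal Ib/8};\,W>w\big].$$
Since $\mathcal I$ is nonsingular, the limit is below $\varepsilon/2$ for all $|b|\ge R$ once $R$ is large. For $\theta$ near $\theta_0$, choose $s$ so that $e^{\lambda s/2}|\theta-\theta_0|$ lies in $[R,Re^{\lambda/2})$. This proves Eq. (12) near $\theta_0$.

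For any other $\theta$, the singularity in (B3) implies that $L_s^*(\theta)\to0$ almost surely on survival. Hence $H_s(\theta)\to0$. Each $H_s$ is continuous, by Scheffé's lemma applied to the complete history. By compactness, finitely many values of $s$ cover the rest of $\Theta$. This proves the claim.

Define the vote
$$\psi=1\{W_s>w,\ L_s^*(\theta)\le1\}.$$
It is a function of $\mathcal O_s$, and
$$E^{\nu_*}\psi\ge P^{\nu_*}(W_s>w)-\varepsilon,\qquad E_\theta^{\nu_*}\psi\le\varepsilon. \tag{13}$$

**Step 3: a test on the whole tree.** Put $r=\lfloor t\rfloor-s(\theta)$. By Eq. (12), $e^{\lambda r}\ge c|h|^2$. We construct $\mathcal O_t$-measurable events $G$, not depending on $\theta$, that contain survival up to an arbitrarily small probability. For every $q$ and all large $|h|$, they will satisfy
$$E^\nu\big[\sqrt{L_t(\theta)};\,G\big]\le C_q|h|^{-q}\quad\text{uniformly in }t. \tag{14}$$
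For any $\mathcal O_t$-measurable event $F$, the Cauchy–Schwarz inequality bounds the left side by
$$P^\nu(G\setminus F)^{1/2}+P^\nu_\theta(F)^{1/2}.$$

*Case (a).* Let $m_j=\lceil e^{\lambda j/2}\rceil$. Let $G_j$ be the event that some generation contains $m_j$ cells whose lives have ended by time $j$ and left a daughter.

On survival, $G_j$ holds for all large integers $j$ almost surely. Indeed, $N_j\ge e^{\lambda j}U_j(u)/\|u\|_\infty$ and $U_j(u)\to W>0$, so there are at least of order $e^{\lambda j}$ such mothers. The expected number of cells of generation $g$ born by time $j$ is at most $e^{\zeta j}2^{-g}$. By the Borel–Cantelli lemma, the mothers eventually occupy at most $j^2$ generations. We may therefore take $G=\bigcap_{r_0\le j\le t}G_j$ with $r_0$ large.

For large $|h|$ we have $r\ge r_0$. On $G_r$, take the first qualifying generation, which is a stopping time for $(\mathcal G_g)$. Take its first $m_r$ qualifying mothers and the first present daughter of each. Evaluate $\psi$ on the clade of each such daughter, over duration $s$ from her birth. All of this is determined by $\mathcal O_t$.

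Given the stopped $\sigma$-field, the votes are independent, and the birth states have laws between $\kappa^{-1}\nu_*$ and $\kappa\nu_*$. Choose $\varepsilon=c_0/(16\kappa^2)$ and put $c_1=c_0/(16\kappa)$. By Eqs. (12) and (13), each vote has conditional mean at least $4c_1$ under $\theta_0$ and at most $c_1$ under $\theta$.

Let $F$ be the event that $G_r$ occurs and the average vote exceeds $2c_1$. Hoeffding's inequality bounds both $P^\nu(G\setminus F)$ and $P_\theta^\nu(F)$ by $e^{-2c_1^2m_r}$. Since $m_r\ge c|h|$, Eq. (14) follows.

*Case (b).* Let $G$ be the sure event. The laws $\varpi_\theta$ are absolutely continuous with respect to $\nu_*$ and form a compact set in total variation. They are therefore uniformly absolutely continuous. Here $W_s=1$, so for small $\varepsilon$, Eq. (13) gives
$$E^{\varpi_{\theta_0}}\psi\ge3/4,\qquad E_\theta^{\varpi_\theta}\psi\le1/4.$$

Let $g=\lfloor r/2\rfloor$. Under either parameter, and for every $l$, all cells in generation $g$ have $V\le\rho^{-r/4}$ outside an event of probability at most $C_l2^g\rho^{lr/4}$. From each of these cells, follow first daughters to generation $r$ and evaluate $\psi$ there.

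Outside the exceptional event, the $2^g$ votes are conditionally independent, and their founders have laws within $\rho^{r/4}$ of the invariant law. Let $F$ be the event that the average vote exceeds $1/2$. Hoeffding's inequality and a large choice of $l$ give Eq. (14).

**Step 4: continuity in the parameter.** Let $n=\lceil Ae^{\lambda t}\rceil$. Replace $\mathcal O_t$ by a fixed symbol whenever more than $n$ cells are born by time $t$. Let $\tilde L$ be the likelihood ratio of the truncated data. By Step 1, $\tilde L=L_t$ outside an event whose probability is uniformly small for large $A$.

The truncated data are a function of the founder's state and the first $n$ lives in order of birth, with ties broken by label. Let $\Gamma(\theta)$ be the likelihood ratio of this record. Burkholder's inequality gives $E_\theta^\nu|\nabla\log\Gamma|^p\le Cn^{p/2}$. Equivalently,
$$\|\nabla\Gamma^{1/p}\|_{L^p(P^\nu)}\le C\sqrt n.$$

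We integrate this bound along a segment and condition on the truncated data. The map $(a,b)\mapsto|a^{1/p}-b^{1/p}|^p$ is convex, being the perspective of the convex function $|a^{1/p}-1|^p$. By Jensen's inequality, $Z_t(h)=\tilde L(\theta)^{1/p}$ satisfies
$$E^\nu|Z_t(h)-Z_t(h')|^p\le C_A|h-h'|^p \tag{15}$$
on every ball of radius 2 centered in $e^{\lambda t/2}(\Theta-\theta_0)$, for large $t$.

Since $p>d$, the Kolmogorov–Chentsov estimate applies. Applied to $\Gamma^{1/p}$, it shows that $\Gamma$ has integrable local suprema. So $\tilde L$ is almost surely continuous by dominated convergence, and the MLE exists. Applied to Eq. (15), it gives on each such ball
$$E^\nu\sup_{|h-h'|\le\varepsilon}|Z_t(h)-Z_t(h')|^p\le C_A\,\varepsilon^{(p-d)/2}. \tag{16}$$

**Step 5: conclusion.** In the part of the rescaled parameter set with $j\le|h|<j+1$, choose a net of mesh $j^{-b}$ with $O(j^{d+bd})$ points. Apply Eq. (14) at the net points and Eq. (16) between them. The probability that $G$ occurs, no truncation occurs, and $Z_t>1/2$ somewhere in this shell is at most
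$$C\big(j^{d+bd-q}+j^{d-b(p-d)/2}\big).$$
Choose $b$ large and then $q$ large, so that this is summable in $j$. Since $Z_t(0)=1$, the rescaled estimator $\hat h_t=e^{\lambda t/2}(\hat\theta_t-\theta_0)$ is tight on survival.

By Eq. (16), the expansion in Eq. (3) holds uniformly over bounded $h$, in probability. On survival, its quadratic term converges to a strictly concave one. Therefore $\hat h_t$ differs by $o_P(1)$ from the maximizer $(W_t\mathcal I)^{-1}\Delta_t$ of the quadratic. This is Eq. (4), and it gives
$$\sqrt{N_t}(\hat\theta_t-\theta_0)=\mathcal I^{-1}\frac{\Delta_t}{\sqrt{W_t}}+o_P(1),\qquad 2\log L_t(\hat\theta_t)=\frac{\Delta_t^\top\mathcal I^{-1}\Delta_t}{W_t}+o_P(1).$$
By stable convergence, $\Delta_t/\sqrt{W_t}\Rightarrow\mathcal N(0,\mathcal I)$ given survival. This proves Eq. (5).

Finally, the ratios $L_t(\theta_t)$ of Section S3 are uniformly integrable, and their limit $Q$ has conditional mean one given the tree. Hence $P^\nu_{\theta_t}(N_t>0)/P^\nu(N_t>0)\to1$. The experiments conditioned on $N_t>0$ therefore satisfy the same expansion, now with $W>0$ almost surely, as used in the efficiency statement. ∎

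### S5. Proof of Corollary 3

Write $T(x,x')=\mathbb T_{\rm F}(x'|x)$. A newborn in state $x$ divides at age $\tau$ with sub-probability density
$$f_x(\tau)=c_x\tau^{\alpha_x-1}e^{-(\beta_x+\delta_x)\tau},\qquad c_x=\beta_x^{\alpha_x}/\Gamma(\alpha_x).$$

**Growth and regularity.** By supercriticality, there is $\lambda>0$ at which the positive matrix $2T(x,x')\int e^{-\lambda\tau}f_x(\tau)d\tau$ has Perron root one. Let $\ell$ and $u(\cdot,0)$ be its left and right eigenvectors. With $u(\partial,0)=0$ and suitable normalizations, the classical formulas [15]
$$\gamma(x,da)\propto\ell(x)e^{-\lambda a}P^x(\tau>a)\,da,\qquad u(z)=E^z\big[e^{-\lambda\tau}(u(x_1,0)+u(x_2,0))\big]$$
give (A1) with bounded $u$. In the second formula, $\tau$ is the remaining lifetime.

Let $D$ be the gamma division time of a cell. The score of its remaining life is a centered conditional expectation of a variable bounded by $C(1+D+|\log D|)$, given $D>a$. Its $p$th moment is thus at most $C(1+a)^p$, which gives (B1). The rest of (B2a) follows from compactness and positivity, with $\nu_*$ uniform.

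**Test functions.** Suppose that the founder divides within one time unit. Let $\tau'$ and $\tau''$ be the division times of its first daughter and of her first daughter. We use bounded functions of these times that are supported in $(0,1)$, and set them to zero when a required division does not occur. They are functions of $\mathcal O_3$, and
$$E^\gamma\phi(\tau')=\sum_xq_x\int\phi f_x,\qquad E^\gamma[\phi(\tau')\phi'(\tau'')]=\sum_{x,x'}q_xT(x,x')\int\phi f_x\int\phi'f_{x'} . \tag{17}$$
Here $q_x>0$ is the probability that the founder divides in time and its first daughter has state $x$.

The functions $\tau^{\alpha-1}e^{-b\tau}$ with distinct pairs $(\alpha,b)$ are linearly independent on $(0,1)$. At $\theta_0$, so are the $3K$ functions $f_x$, $\tau f_x$ and $f_x\log\tau$. Both facts follow by analytic continuation and comparison of growth at infinity.

**Identifiability.** Suppose that the laws under $\theta$ and $\theta_0$ are not singular on survival. Then $\theta$ is also supercritical, so Lemma S1 and Step 1 of Section S4 apply to both parameters. On survival, $N_r^{-1}\sum_{v\in\mathcal A_r}\chi^v$ converges in probability to the corresponding expectation in Eq. (17). A common subsequence converges almost surely under both laws, so the two expectations agree.

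The first identity in Eq. (17) now shows that, after relabeling, the two parameters have the same pairs $(\alpha_x,\beta_x+\delta_x)$ and the same products $q_xc_x$. The second gives
$$T^\theta(x,x')\,c^\theta_{x'}=T(x,x')\,c_{x'} .$$
The rows of $T^\theta$ sum to one, so $T(c/c^\theta)=\mathbf1=T\mathbf1$. Invertibility of $T$ gives $c^\theta=c$. Hence all $\beta_x$, $\delta_x$ and switching probabilities agree, and $\theta=\theta_0$.

**Nonsingularity.** Let a dot denote differentiation in a direction $h\ne0$. We apply Eq. (2) in two cases.

Suppose first that $h$ changes some pair $(\alpha_x,\beta_x+\delta_x)$. Then $\sum_xq_x\dot f_x$ lies outside the span of the $f_x$. Choose $\phi$ orthogonal to every $f_x$ but not to this sum. The function $\chi=\phi(\tau')$ has mean zero from every $z$, and its mean under $P_\theta^\gamma$ has nonzero derivative. So $h^\top\mathcal Ih>0$.

Otherwise, only $c$ and $T$ vary along $h$. Choose $e_x$ with $\int e_xf_{x'}=1\{x=x'\}$, and put
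$$\chi=e_x(\tau')\big(e_{x'}(\tau'')-T(x,x')\big).$$
It has mean zero from every $z$. The derivative of its mean under $P^\gamma_\theta$ is
$$q_x\big(\dot T(x,x')+T(x,x')\dot c_{x'}/c_{x'}\big).$$
If all these derivatives vanished, summing over $x'$ would give $T(\dot c/c)=0$. Then $\dot c=0$ and $\dot T=0$, which forces $h=0$. So again $h^\top\mathcal Ih>0$.

Thus (B3) holds, and Theorems 1 and 2 apply. ∎
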